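# Full Mass Lumping Can Break the Second-Order Barrier for Linear Finite Element Approximations of Whittle–Matérn Covariances on Flat Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almeida-Sousa, Bolin and Simas recently proved that mass lumping preserves the covariance convergence order $\min\{4\beta-d/2,2\}$ of linear finite elements for $(\kappa^2-\Delta)^\beta u=\mathcal W$. We show that it can also raise the order. We work on flat tori with constant $\kappa$ and leave the finite element matrices unchanged, but allow the field to be rebuilt from its nodal values with any bounded local basis that reproduces affine functions.

On every quasi-uniform family of meshes, the Galerkin and partially lumped approximations remain limited to order two. So does the fully lumped approximation if the stiffness matrix has no positive off-diagonal entry, as in dimension one and on planar Delaunay meshes. Without this sign condition the barrier fails. On a hexagonal torus, an explicit mesh gives order $\min\{4\beta-1,4\}$, up to a logarithm at $\beta=5/4$. On the cubic three-dimensional torus, for every $\beta>3/4$, a suitable quasi-uniform family gives order $4\beta-3/2$, which is optimal among all kernels of the same rank. This rests on the construction, for every $p$, of a periodic tetrahedral mesh on which the eigenvalues of lumped linear elements converge with order at least $p$.

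**Keywords:** fractional SPDEs, Gaussian random fields, mass lumping, covariance approximation, superconvergence

## 1 Introduction and Notation

### 1.1 Introduction

In the SPDE approach of Lindgren, Rue and Lindström [15], a Gaussian random field is specified as the solution of
$$
(\kappa^2-\Delta)^\beta u=\mathcal W\qquad\text{in }\mathcal D,\tag{1.1}
$$
where $\mathcal W$ is white noise. It is approximated by $\sum_iu_i\varphi_i$, where the $\varphi_i$ are the hat functions of a mesh. Let $\mathbf G$ be the stiffness matrix, $\mathbf C$ the mass matrix and $\widetilde{\mathbf C}$ the diagonal matrix of its row sums. For $\beta=1$, there are three standard precision matrices for the weights $u_i$:
$$
(\kappa^2\mathbf C+\mathbf G)\mathbf C^{-1}(\kappa^2\mathbf C+\mathbf G),\quad
(\kappa^2\mathbf C+\mathbf G)\widetilde{\mathbf C}^{-1}(\kappa^2\mathbf C+\mathbf G),\quad
(\kappa^2\widetilde{\mathbf C}+\mathbf G)\widetilde{\mathbf C}^{-1}(\kappa^2\widetilde{\mathbf C}+\mathbf G).
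$$
They define the *Galerkin*, *partially lumped* and *fully lumped* approximations. The last two are sparse.

Cox and Kirchner [10] showed that the Galerkin covariance converges in $L^2(\mathcal D\times\mathcal D)$ with every order below $\min\{4\beta-d/2,2\}$. Almeida-Sousa, Bolin and Simas [4, Theorem 3.5], building on [3], proved the same for the lumped approximations. These orders were also observed on metric graphs in [14], and second-order estimates on well-centered meshes are given in [17]. In [4, Section 7] it is noted that full lumping can give a smaller error than partial lumping, and this is attributed to a cancellation.

The exponent $4\beta-d/2$ cannot be improved by any kernel of the same rank. The exponent $2$ cannot be improved either while the field is piecewise linear. However, the hat functions are easily replaced. Evaluating the same weights with smoother local functions changes only the sparse matrix that links the weights to the observations. We therefore ask whether the precision matrices themselves are limited to order two.

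We study this question on flat tori with constant $\kappa$. The Galerkin and partially lumped matrices are limited to order two on all quasi-uniform meshes (Theorem 3.2). For the fully lumped matrix, the answer depends on the dimension.

- For $d=1$, the order is at most two.
- For $d=2$, it is at most two on Delaunay meshes. An explicit displacement of the nodes of the equilateral mesh raises it to $\min\{4\beta-1,4\}$, up to a logarithm at $\beta=5/4$ (Corollary 4.2). For the common choice $\beta=1$, the error drops from $h^2$ to the optimal $h^3$.
- For $d=3$, there is no barrier. For each $\beta>3/4$, some quasi-uniform family of meshes of the cubic torus gives the optimal order $4\beta-3/2$ (Corollary 4.3).

These improvements come from raising the order of the numerical dispersion by the choice of the mesh alone (Theorem 3.4). The dispersion of linear elements on standard periodic meshes is of second order [12, 16]. Higher order is usually obtained by changing the method, for instance by blending consistent and lumped mass matrices [1] or by raising the polynomial degree [13]. We know of no earlier mesh on which unmodified lumped linear elements exceed order two in all directions.

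Several ideas are borrowed. Blending [1] also cancels the lumping error against the Galerkin error. Local post-processing goes back to Bramble and Schatz [6], and ours uses the conditions of Strang and Fix [18]. Allaire and Yamada [2] optimize the fourth-order dispersion of periodic media. The stiffening caused by flat elements is classical [5]. Our use of it to create nonlocal energies is inspired by the work of Camar-Eddine and Seppecher [8] on composite materials.

Section 2 describes the model, and Section 3 contains the discretizations and the main results. Section 4 applies them in each dimension. The proofs are collected in Section 5, and Section 6 discusses the limitations.

### 1.2 Notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of complex $L^2(\mathcal D)$, and $\|\cdot\|_1$ for the $H^1$ norm. For kernels, $\|\cdot\|$ is the norm of $L^2(\mathcal D\times\mathcal D)$, which equals the Hilbert–Schmidt norm of the associated operator. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $h$, but may depend on $\kappa$ and $\beta$. Standard interpolation, inverse and duality estimates [7] are used without further reference.

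## 2 Model description

**Assumption 2.1 (Domain and operator).** The domain is a flat torus $\mathcal D=\mathbb R^d/\Gamma$ of volume one, where $d\le3$ and $\Gamma$ is a lattice. The parameters $\kappa>0$ and $\beta>d/4$ are constant.

This assumption holds throughout. Let $\Gamma^*=\{k:k\cdot\gamma\in2\pi\mathbb Z\text{ for all }\gamma\in\Gamma\}$, and set
$$
e_k(x)=e^{ik\cdot x},\qquad\lambda_k=\kappa^2+|k|^2,\qquad s=2\beta,\qquad\eta=4\beta-d/2 .
$$
The solution of (1.1) has covariance function
$$
\varrho^\beta(x,x')=\sum_{k\in\Gamma^*}\lambda_k^{-s}e_k(x-x').
$$
Its best approximation of rank $N$ retains the $N$ largest eigenvalues. Hence every kernel $\varrho$ of rank at most $N$ satisfies
$$
\|\varrho^\beta-\varrho\|\gtrsim N^{-\eta/d}.\tag{2.1}
$$

## 3 Discretization Methods and Main Results

### 3.1 Local reconstructions and the second-order barrier

A mesh of $\mathcal D$ is a conforming, $\Gamma$-periodic simplicial triangulation of $\mathbb R^d$. Let $\{\mathcal T_h\}$ be a quasi-uniform family of meshes with element diameters $\asymp h$. Let $V_h$ be the space of continuous piecewise linear functions on $\mathcal D$, of dimension $N_h\asymp h^{-d}$, and let $\mathcal I_h$ be the nodal interpolator.

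The three approximations correspond to
$$
(\mathbf M_1,\mathbf M_2)=(\mathbf C,\mathbf C),\qquad(\mathbf C,\widetilde{\mathbf C}),\qquad(\widetilde{\mathbf C},\widetilde{\mathbf C}).
$$
In each case, $L_h$ is the operator on $V_h$ with matrix $\mathbf L_h=\mathbf M_2^{-1}(\kappa^2\mathbf M_1+\mathbf G)$. The random function $u_h\in V_h$ has centered Gaussian nodal values with covariance matrix $\mathbf L_h^{-2\beta}\mathbf M_2^{-1}$. These are the three methods compared in [4, Section 6].

The covariance of $u_h$ itself has error at least $\lambda_k^{-s}\operatorname{dist}(e_k,V_h)\gtrsim h^2$, for any fixed $k\ne0$. We therefore allow other basis functions.

**Definition 3.1 (Local reconstruction).** A family of local reconstructions consists of maps $R_hv=\sum_yv(y)\psi_y$, where $y$ runs over the nodes of $\mathcal T_h$ in $\mathbb R^d$. The real functions $\psi_y$ satisfy:

1. $\psi_{y+\gamma}=\psi_y(\cdot-\gamma)$ for $\gamma\in\Gamma$;
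2. $|\psi_y|\lesssim1$, and $\psi_y$ vanishes outside a ball of radius $\lesssim h$ centered at $y$;
3. $\sum_y\ell(y)\psi_y=\ell$ for every affine function $\ell$.

We denote the covariance function of $R_hu_h$ by $\varrho^\beta_{h,R}$.

The hat functions are one example. The kernel $\varrho^\beta_{h,R}$ has rank at most $N_h$, so by (2.1) its error is always $\gtrsim h^\eta$.

**Theorem 3.2.** *Let $\{\mathcal T_h\}$ be quasi-uniform, and let $\{R_h\}$ be any family of local reconstructions, possibly depending on $\kappa$ and $\beta$. Suppose that one of the following holds:*

1. *the approximation is the Galerkin or the partially lumped one;*
2. *it is the fully lumped one, and $G_{ij}\le0$ for all $i\neq j$.*

*Then, for all sufficiently small $h$,*
$$
\|\varrho^\beta-\varrho^\beta_{h,R}\|\gtrsim h^{\min\{4\beta-d/2,\,2\}}.
$$

Thus an order above two requires both full lumping and a mesh with obtuse angles.

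### 3.2 Periodic meshes of high order

Let $\mathcal T$ be a fixed $\Gamma$-periodic mesh. A nodal function is called *$\xi$-periodic* if $u(y+\gamma)=e^{i\xi\cdot\gamma}u(y)$ for all $\gamma\in\Gamma$. Let $\mu_{\mathcal T}(\xi)$ be the smallest eigenvalue of the lumped Laplacian $\widetilde{\mathbf C}^{-1}\mathbf G$ of the infinite mesh, acting on such functions.

**Definition 3.3 (Order of a mesh).** For even $p\ge2$, the mesh $\mathcal T$ has order $p$ if
$$
\mu_{\mathcal T}(\xi)=|\xi|^2+O(|\xi|^{p+2})\qquad\text{as }\xi\to0 .
$$

Every mesh has order two, and the order is unchanged by dilations. Our main result is the following.

**Theorem 3.4.**

1. *There is a triangulation of the plane, periodic under a hexagonal lattice, that has order four.*
2. *For every even $p$, there is a $\mathbb Z^3$-periodic tetrahedral mesh of order $p$.*

For $h=1/n$ with $n\in\mathbb N$, the dilated meshes $h\mathcal T$ form a quasi-uniform family on $\mathcal D$. The next theorem turns the order of $\mathcal T$ into a covariance estimate.

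**Theorem 3.5.** *Let $\mathcal T$ have order $p$, and consider the fully lumped approximation on $h\mathcal T$. For each fixed $j$, the $j$th eigenvalue of $L_h$ has error $O(h^p)$. Moreover, there is a family of local reconstructions, independent of $\kappa$ and $\beta$, such that for small $h$*
$$
\|\varrho^\beta-\varrho^\beta_{h,R}\|\lesssim
\begin{cases}
h^{4\beta-d/2},&4\beta-d/2<p,\\
h^p\sqrt{\log(1/h)},&4\beta-d/2=p,\\
h^p,&4\beta-d/2>p.
\end{cases}
$$

**Remark 3.6.** Consider the model $(\kappa^2-\Delta)^\beta(\tau u)=\mathcal W$ of [4], with $\tau$ and $\tau^{-1}$ bounded. Approximating $u$ by $\tau^{-1}R_hu_h$ multiplies the error kernel by $\tau(x)^{-1}\tau(x')^{-1}$. Both covariance bounds above therefore persist.

## 4 Examples and Applications

### 4.1 The circle

In dimension one, $G_{ij}\le0$ for $i\neq j$ on every mesh. By Theorem 3.2, no quasi-uniform family of meshes and no local reconstruction improves the order $\min\{4\beta-1/2,2\}$ of any of the three approximations.

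### 4.2 The two-dimensional torus

In the plane, the sign condition of Theorem 3.2 is the Delaunay condition. To leave this class, identify $\mathbb R^2$ with $\mathbb C$, put $\omega=e^{2\pi i/3}$, and take the equilateral mesh with nodes $m+n\omega$, $m,n\in\mathbb Z$. For $0\le a<1$, let $\mathcal T^a$ have the same connectivity and the nodes
$$
m+n\omega+\frac{a}{\omega-1}\,\omega^{m+n}.\tag{4.1}
$$
This is the classical Napoleon tiling generated by an isosceles triangle with base $1+a$ and legs $(1-a+a^2)^{1/2}$. Each copy of this triangle has an equilateral triangle on each of its sides.

**Proposition 4.1.** *For $0\le a<1$, $\mathcal T^a$ is a mesh with equal lumped masses, and*
$$
\mu_{\mathcal T^a}(\xi)=|\xi|^2+\frac{8a^3-4a^2+3a-3}{48(1-a)}\,|\xi|^4+O(|\xi|^6).
$$

The cubic has one real root, $a_*=0.7124\ldots$, so $\mathcal T^{a_*}$ has order four. Its angles are $60^\circ$ and approximately $16.2^\circ$ and $147.6^\circ$. Its matrices have the same sparsity pattern as those of the equilateral mesh. After rescaling the period cell to area one, Theorem 3.5 and (2.1) give the following.

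**Corollary 4.2.** *On the meshes $h\mathcal T^{a_*}$, the fully lumped approximation with the reconstruction of Theorem 3.5 has covariance error $\asymp h^{4\beta-1}$ for $1/2<\beta<5/4$. The error is $O(h^4\sqrt{\log(1/h)})$ for $\beta=5/4$, and $O(h^4)$ for $\beta>5/4$.*

### 4.3 The three-dimensional torus

Take an even $p>4\beta_0-3/2$ in Theorems 3.4 and 3.5.

**Corollary 4.3.** *Let $\mathcal D=\mathbb R^3/\mathbb Z^3$ and $\beta_0>3/4$. There are a quasi-uniform family of meshes and a family of local reconstructions such that the fully lumped approximation satisfies*
$$
\|\varrho^\beta-\varrho^\beta_{h,R}\|\asymp h^{4\beta-3/2}
$$
*for all $\kappa>0$ and $3/4<\beta\le\beta_0$. No kernels of rank $N_h$ converge with a higher order.*

The construction starts from the mesh that gives the seven-point Laplacian, whose eigenvalues are too small. We insert closed bands of nearly flat tetrahedra. Each band adds to the energy, approximately, the square of a prescribed linear functional of the nodal values along it. Finitely many bands can be tuned to cancel all dispersion terms up to a given degree exactly.

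## 5 Collected proofs

We identify an edge from $y$ to $y'$ with the vector $E=y'-y$, and put $c_E=-\int\nabla\varphi_y\cdot\nabla\varphi_{y'}$. The Dirichlet energy of a piecewise linear function $v$ per period cell is $\sum_Ec_E|v(y')-v(y)|^2$, where the sum runs over the edges modulo $\Gamma$. Affine functions are discretely harmonic, and their energy is computed exactly. Hence
$$
\sum_{E\text{ leaving }y}c_EE=0,\qquad\sum_Ec_E(\xi\cdot E)^2=|Y|\,|\xi|^2,\tag{5.1}
$$
where $|Y|$ is the volume of the period cell.

### 5.1 The barrier

*Proof of Theorem 3.2.* By (2.1), it suffices to prove the lower bound $h^2$ when $\eta>2$. In particular, we may assume $s>1$.

Let $b$ be the lumped inner product minus the exact one. The vertex rule is exact for affine functions, so $b(v,z)=\int B\nabla v\cdot\nabla\bar z$ on $V_h$, with a piecewise constant matrix $B=O(h^2)$. Set $\theta_j=1$ if $\mathbf M_j=\widetilde{\mathbf C}$, and $\theta_j=0$ otherwise. Then $L_h$ is self-adjoint for the inner product $m=(\cdot,\cdot)+\theta_2b$, and
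$$
m(L_hv,z)=(\nabla v,\nabla z)+\kappa^2(v,z)+\kappa^2\theta_1b(v,z).
$$
Moreover, $m(z,z)\asymp\|z\|^2$ and $m(L_hz,z)\asymp\|z\|_1^2$ on $V_h$.

Fix $k\in\Gamma^*\setminus\{0\}$, and write $e=e_k$, $\lambda=\lambda_k$ and $b_k=\int Bk\cdot k$. Constants may depend on $k$. We shall expand
$$
S_k=\mathbb E|(R_hu_h,e)|^2,\qquad\text{which satisfies}\qquad|S_k-\lambda^{-s}|\le\|\varrho^\beta-\varrho^\beta_{h,R}\|.
$$

*Step 1: an approximate eigenfunction.* Let $q(x)=\frac12(k\cdot x)^2$. The function $w=\mathcal I_hq-q$ is periodic, since $q(\cdot+\gamma)-q$ is affine. Choose $\chi\in V_h$ such that $W=w+\chi$ has mean zero and $(\nabla W,\nabla z)=0$ for all $z\in V_h$. Then $\|\nabla W\|\le\|\nabla w\|\lesssim h$, and $\|W\|\lesssim h^2$ by duality. Bounds of the same orders follow for $\chi$.

Put $v=\mathcal I_h((1-\chi)e)$. For $z\in V_h$, the interpolation estimate gives
$$
\|ez-\mathcal I_h(ez)\|+h\|\nabla(ez-\mathcal I_h(ez))\|\lesssim h^2\|z\|_1.\tag{5.2}
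$$
On an element containing a point $x_T$, the function $e+e(x_T)q$ has Hessian $O(h)$. Together with (5.2) for $z=\chi$, this yields
$$
v=(1-W)e+\sigma,\qquad\|\sigma\|+h\|\nabla\sigma\|\lesssim h^3 .
$$
In particular, $\|v-e\|\lesssim h^2$, $\|\nabla(v-e)+e\nabla W\|\lesssim h^2$, and
$$
m(v,v)=1+\theta_2b_k+O(h^3).\tag{5.3}
$$

Let $g=(L_h-\lambda)v$. Since $-\Delta e=|k|^2e$, we have for $z\in V_h$
$$
m(g,z)=(\nabla(v-e),\nabla z)-|k|^2(v-e,z)+(\kappa^2\theta_1-\lambda\theta_2)\,b(v,z).\tag{5.4}
$$
The orthogonality of $W$ and integration by parts give
$$
(e\nabla W,\nabla z)=\int\nabla W\cdot\nabla\big(e\bar z-\mathcal I_h(e\bar z)\big)+\int W\operatorname{div}(\bar z\nabla e),
$$
which is $O(h^2\|z\|_1)$ by (5.2). Thus $|m(g,z)|\lesssim h^2\|z\|_1$. Taking $z=L_h^{-1}g$, and then $z=g$ with the inverse inequality, we get
$$
m(L_h^{-1}g,g)\lesssim h^4,\qquad\|g\|\lesssim h.\tag{5.5}
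$$
When $z=v$, we may replace $z$ by $v-e$ in the first two terms of (5.4). Therefore
$$
m(g,v)=Q(k)+\lambda(\theta_1-\theta_2)b_k+O(h^3),\qquad Q(k):=\|\nabla W\|^2-\theta_1|k|^2b_k.\tag{5.6}
$$

*Step 2: the reconstruction.* We first show that
$$
\|R_hz-z\|\lesssim h^2\|L_hz\|,\qquad z\in V_h.\tag{5.7}
$$
Define $f\in V_h$ by $(f,\zeta)=(\nabla z,\nabla\zeta)$ for $\zeta\in V_h$. Then $f$ has mean zero and $\|f\|\lesssim\|L_hz\|$. Let $\tilde z$ solve $-\Delta\tilde z=f$ and have the same mean as $z$. Since $z$ is its Ritz projection,
$$
\|z-\tilde z\|+h^2|\tilde z|_{H^2}\lesssim h^2\|f\|.
$$
By Definition 3.1, each element $T$ lies in a ball $B_T$ of radius $\lesssim h$ such that
$$
\|R_hz-z\|_{L^2(T)}\lesssim\inf_{\ell\text{ affine}}\|z-\ell\|_{L^2(B_T)}\lesssim\|z-\tilde z\|_{L^2(B_T)}+h^2|\tilde z|_{H^2(B_T)} .
$$
Squaring and summing proves (5.7).

Define $r\in V_h$ by $m(z,r)=(R_hz,e)$ for all $z\in V_h$. Then $S_k=m(L_h^{-s}r,r)$. The difference $\rho=r-v$ satisfies $\|\rho\|\lesssim1$, because $R_h$ is bounded, and
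$$
m(z,\rho)=(R_hz-z,e)+(z,e-v)-\theta_2b(z,v)=O(h^2\|L_hz\|).
$$
By duality and Hölder's inequality in the eigenbasis of $L_h$,
$$
\|L_h^{-1}\rho\|\lesssim h^2,\qquad m(L_h^{-s}\rho,\rho)\lesssim h^{2\min\{s,2\}}=o(h^2).\tag{5.8}
$$

Next, $\overline{e(x)}R_hv(x)=\sum_y\psi_y(x)e^{ik\cdot(y-x)}(1-\chi(y))$. Expanding the exponential and using the reproduction of affine functions gives
$$
(R_hv,e)=1-P_0(k)+O(h^3),\tag{5.9}
$$
where
$$
P_0(k)=\int_{\mathcal D}\sum_y\psi_y(x)\Big(\tfrac12\big(k\cdot(y-x)\big)^2+\chi(y)\Big)dx .
$$

*Step 3: eliminating the reconstruction.* On the spectrum of $L_h$, write
$$
t^{-s}=\lambda^{-s}+F_1(t)(t-\lambda)=\lambda^{-s}-s\lambda^{-s-1}(t-\lambda)+F_2(t)(t-\lambda)^2,
$$
where $|F_1(t)|+|F_2(t)|\lesssim1/t$. By (5.5) and (5.8),
$$
\begin{aligned}
m(L_h^{-s}v,v)&=\lambda^{-s}m(v,v)-s\lambda^{-s-1}m(g,v)+O(h^4),\\
m(L_h^{-s}v,\rho)&=\lambda^{-s}m(v,\rho)+O(h^3).
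\end{aligned}
$$
Also $m(v,\rho)=(R_hv,e)-m(v,v)$. Expand $S_k$ with $r=v+\rho$, and insert (5.3), (5.6), (5.8) and (5.9). The result is
$$
\lambda_k^sS_k-1=P(k)-\frac{s\,Q(k)}{\lambda_k}+o(h^2),\qquad P(k)=-2P_0(k)-\big(\theta_2+s(\theta_1-\theta_2)\big)b_k .
$$
The functions $w$, $\chi$ and $W$ are quadratic in $k$. Hence $P(2k)=4P(k)$ and $Q(2k)=16Q(k)$, so
$$
(\lambda_{2k}^sS_{2k}-1)-4(\lambda_k^sS_k-1)=-\frac{12s\kappa^2}{\lambda_k\lambda_{2k}}\,Q(k)+o(h^2).
$$
The left side is $O(\|\varrho^\beta-\varrho^\beta_{h,R}\|)$. It remains to prove $|Q(k)|\gtrsim h^2$.

*Step 4: the size of $Q$.* In case 1, $Q(k)=\|\nabla W\|^2$. On each element, $\nabla W$ is a constant minus $(k\cdot x)k$. Each element contains a ball of radius $\gtrsim h$, so $Q(k)\gtrsim h^2$.

In case 2, repeat the computation of (5.6) with $\chi$ replaced by $0$. Since $\mathcal I_he$ has lumped norm one and $\sum_Ec_E\lesssim h^{-2}$, (5.1) gives
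$$
\|\nabla w\|^2-|k|^2b_k+O(h^3)=\|\nabla\mathcal I_he\|^2-|k|^2=-\frac1{12}\sum_Ec_E(k\cdot E)^4+O(h^4).
$$
As $c_E\ge0$, the Cauchy–Schwarz inequality and (5.1) imply
$$
\sum_Ec_E(k\cdot E)^4\ge|k|^4\Big/\sum_Ec_E\gtrsim h^2 .
$$
Finally $\|\nabla W\|\le\|\nabla w\|$, so $-Q(k)\gtrsim h^2$ for small $h$. ∎

### 5.2 The planar mesh

Let $m_y$ denote the lumped masses of a periodic mesh, and $M$ their diagonal matrix on one cell. Write a $\xi$-periodic function as $e^{i\xi\cdot y}\chi(y)$ with $\chi$ periodic. The eigenvalue problem becomes $A(\xi)\chi=\mu M\chi$, where
$$
(A(\xi)\chi)(y)=\sum_{E\text{ leaving }y}c_E\big(\chi(y)-e^{i\xi\cdot E}\chi(y+E)\big).
$$
This Hermitian matrix represents the Dirichlet energy. It is therefore positive definite for $\xi\notin\Gamma^*$, and the kernel of $A(0)$ consists of the constants.

**Lemma 5.1.** *Near $0$, the eigenvalue $\mu_{\mathcal T}$ is simple, analytic and even, and*
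$$
\mu_{\mathcal T}(\xi)=|\xi|^2-\frac1{|Y|}\Big(\frac1{12}\sum_Ec_E(\xi\cdot E)^4+r^\top A(0)^+r\Big)+O(|\xi|^6).
$$
*Here $A(0)^+$ is the pseudoinverse, and $r(y)=\frac12\sum_{E\text{ leaving }y}c_E(\xi\cdot E)^2-m_y|\xi|^2$.*

*Proof.* The eigenvalue is simple at $0$, hence analytic nearby. It is even because $A(-\xi)=\overline{A(\xi)}$.

Let $A_j$, $\chi_j$ and $\mu_j$ be the homogeneous terms of degree $j$, normalized by $\chi_0=\mathbf 1$ and $\mathbf 1^\top M\chi_j=0$ for $j\ge1$. By (5.1), $A_1\mathbf 1=0$ and $\mathbf 1^\top A_2\mathbf 1=|Y||\xi|^2$. Thus $\chi_1=0$, $\mu_2=|\xi|^2$ and $A_0\chi_2=-r$. Testing the equation of degree four with $\mathbf 1$ gives
$$
|Y|\mu_4=\mathbf 1^\top A_4\mathbf 1+r^\top\chi_2,
$$
which is the stated formula. ∎

*Proof of Proposition 4.1.* Call $j=m+n\bmod3$ the class of the node (4.1). The mesh is periodic under the hexagonal lattice $\{m+n\omega:3\mid m+n\}$. A cell has three nodes and area $|Y|=3\sqrt3/2$.

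Each of the steps $1,\omega,\omega^2$ raises the class by one. The edges from a node of class $j$ to nodes of class $j+1$ are therefore
$$
\omega^jE_l,\qquad E_l=\omega^l+a,\quad l=0,1,2 .
$$
A triangle traversed with the steps $1,\omega,\omega^2$ remains equilateral. A triangle traversed with the steps $\omega,1,\omega^2$ has side lengths $|E_0|,|E_1|,|E_2|$ and area $\frac{\sqrt3}4(1-a^2)$. No triangle degenerates for $0\le a<1$, so $\mathcal T^a$ is a mesh.

Every node meets three triangles of the second kind, and one equilateral triangle with side $|E_l|$ for each $l$. Hence all masses equal $|Y|/3=\sqrt3/2$.

By the cotangent formula, the edges $\omega^jE_l$ have weights
$$
c_0=\frac{1-2a}{\sqrt3(1-a^2)},\qquad c_1=c_2=\frac{1+a}{\sqrt3(1-a^2)} .
$$
With $E_l^2$ denoting the complex square, it follows that
$$
\sum_lc_l=\frac{\sqrt3}{1-a^2},\qquad\sum_lc_l|E_l|^2=\sqrt3,
$$
$$
\sum_lc_lE_l^2=-\frac{\sqrt3\,a}{1-a},\qquad\sum_lc_l|E_l|^4=\frac{\sqrt3\,(1-2a^3-3a^4)}{1-a^2}.
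$$
Since $\sum_j(\xi\cdot\omega^jE)^4=\frac98|\xi|^4|E|^4$,
$$
\frac1{12|Y|}\sum_Ec_E(\xi\cdot E)^4=\frac{1-2a^3-3a^4}{16(1-a^2)}\,|\xi|^4 .\tag{5.10}
$$

The edges leaving a node of class $j$ are $\omega^jE_l$ and $-\omega^{j-1}E_l$. The identity $(\xi\cdot E)^2=\frac12|\xi|^2|E|^2+\frac12\operatorname{Re}(\bar\xi^2E^2)$ then gives
$$
r_j=\frac{\sqrt3\,a}{4(1-a)}\operatorname{Re}\big(\bar\xi^2\omega^{2j+2}\big),\qquad\sum_jr_j^2=\frac{9a^2}{32(1-a)^2}|\xi|^4 .
$$
On vectors with zero sum, $A(0)$ is multiplication by $3\sum_lc_l$. Therefore
$$
\frac{r^\top A(0)^+r}{|Y|}=\frac{a^2(1+a)}{48(1-a)}\,|\xi|^4 .\tag{5.11}
$$
The sum of (5.10) and (5.11) is $\dfrac{3-3a+4a^2-8a^3}{48(1-a)}|\xi|^4$, and Lemma 5.1 completes the proof. ∎

### 5.3 The tetrahedral meshes

Fix an even $p\ge4$. Let $\mathcal J$ be the space of real polynomials in $\xi\in\mathbb R^3$ whose monomials have even degree between $4$ and $p$. For a function $F$ analytic near $0$, let $JF$ be the part of its Taylor series in these degrees. By Lemma 5.1, a mesh has order $p$ exactly when $J\mu_{\mathcal T}=0$.

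An *affine dependence* is a finitely supported real function $c$ on $\mathbb R^3$ with $\sum_xc(x)=0$ and $\sum_xc(x)x=0$. We write
$$
c[u]=\sum_xc(x)u(x),\qquad\hat c(\xi)=\sum_xc(x)e^{i\xi\cdot x}.
$$

Put $q=p+2$. Let $\Sigma$ be the product of the $x_3$-axis with the staircase line whose consecutive corners are $(j/q,j/q)$ and $((j+1)/q,j/q)$, $j\in\mathbb Z$. It lies in the slab $0\le x_1-x_2\le1/q$. Every line parallel to $\nu_*=(1,-1,0)$ meets it exactly once.

The set $\Sigma\cap(0,1)^3$ contains open pieces of more than $p$ planes. It therefore contains a finite set $X$ of rational points on which no nonzero polynomial of degree at most $p$ vanishes.

**Lemma 5.2.** *There are affine dependences $c_1,\dots,c_r$ supported in $X$, a closed ball $\mathcal B\subset\mathcal J$ of positive radius centered at $0$, and an affine map $K:\mathcal B\to(0,\infty)^r$ such that*
$$
\sum_{\alpha=1}^rK_\alpha(f)\,J|\hat c_\alpha|^2=\frac1{12}\sum_{j=1}^3\xi_j^4+f,\qquad f\in\mathcal B .
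$$

*Proof.* By the choice of $X$, the moments of degree at most $p$ of a function on $X$ can be prescribed freely. Hence every monomial of even degree between $2$ and $p$ equals $\hat c+O(|\xi|^{p+1})$ for some affine dependence $c$ on $X$.

We claim that $\sum_j\xi_j^4$ is interior to the convex cone generated by the $J|\hat c|^2$. Otherwise there is a nonzero linear functional $\ell$ on $\mathcal J$ that is nonnegative on the cone and satisfies $\ell(\sum_j\xi_j^4)\le0$. The bilinear form
$$
(c,c')\mapsto\ell\big(J\operatorname{Re}(\hat c\,\overline{\hat c'})\big)
$$
is then positive semidefinite, and the dependences representing $\xi_1^2,\xi_2^2,\xi_3^2$ are null vectors. By the Cauchy–Schwarz inequality, $\ell$ vanishes on every monomial in $\mathcal J$ divisible by some $\xi_j^2$. Every monomial of degree at least four in three variables has such a factor. So $\ell=0$, a contradiction.

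Thus $\frac1{12}\sum_j\xi_j^4$ is interior to a simplex whose vertices are finite positive combinations of generators. The barycentric coordinates near this point give $K$. ∎

Translate $c_\alpha$ and $\Sigma$ by $\frac{\alpha}{4r}\nu_*$, and call the translated surface $\Sigma_\alpha$. This does not change $|\hat c_\alpha|$. The surfaces $\Sigma_\alpha$ are pairwise disjoint, lie in $0<x_1-x_2<1$, and are invariant under $(1,1,0)$ and $(0,0,1)$. Hence all their distinct $\mathbb Z^3$-translates are disjoint.

Let $\varepsilon=1/n$. The Kuhn mesh of $\varepsilon\mathbb Z^3$ divides each cube into six tetrahedra around its diagonal in the direction $(1,1,1)$. Its lumped masses are $\varepsilon^3$, and its lumped Laplacian is the seven-point stencil, with symbol
$$
\Omega(\xi)=\varepsilon^{-2}\sum_j(2-2\cos\varepsilon\xi_j).
$$
We use only those $n$ for which each $\Sigma_\alpha$ is a union of faces and each $c_\alpha$ is supported on nodes.

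Regard the Kuhn mesh as $\mathbb Z^3$-periodic, and add to its energy per cell the term
$$
\varepsilon^2\sum_\alpha K_\alpha(f)\,|c_\alpha[u]|^2 .\tag{5.12}
$$
Let $\mu_{\varepsilon,f}(\xi)$ be the smallest eigenvalue of this modified problem on $\xi$-periodic functions. At $\xi=0$ it is zero and simple.

**Lemma 5.3.** *As $\varepsilon\to0$, we have $\varepsilon^{-2}J\mu_{\varepsilon,f}=f+O(\varepsilon)$, uniformly in $f\in\mathcal B$.*

*Proof.* Use the orthonormal basis $e^{i(\xi+2\pi m)\cdot x}$, with $m\in\mathbb Z^3\cap(-n/2,n/2]^3$. Let $U_m$ be the column $(\hat c_\alpha(\xi+2\pi m))_\alpha$, let $U_m^\#$ be the row $(\hat c_\alpha(-\xi-2\pi m))_\alpha$, and view $K=K(f)$ as a diagonal matrix. The eigenvalue problem is
$$
\big(\Omega(\xi+2\pi m)-\mu\big)u_m+\varepsilon^2U_m^\#K\sum_{m'}U_{m'}u_{m'}=0 .
$$

Take complex $\xi$ and $\mu$ with $|\xi|\le\delta$ and $|\mu|\le1$, where $\delta$ is small and independent of $\varepsilon$. Then $U_m$ and $U_m^\#$ are uniformly bounded. For $m\neq0$,
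$$
\Omega(2\pi m)\ge16|m|^2,\qquad|\Omega(\xi+2\pi m)-\Omega(2\pi m)|\lesssim\delta|m| .
$$
Consequently,
$$
H:=\sum_{m\ne0}\frac{U_mU_m^\#}{\Omega(\xi+2\pi m)-\mu}=O\Big(\sum_{0<|m|\le n}|m|^{-2}\Big)=O(\varepsilon^{-1}).
$$
Eliminating the $u_m$ with $m\ne0$ leaves the scalar equation
$$
\mu=\Omega(\xi)+\varepsilon^2U_0^\#K(I+\varepsilon^2HK)^{-1}U_0 .
$$
For small $\delta$ and $\varepsilon$, its right side has modulus below $1/2$. By Rouché's theorem it has exactly one root in the unit disc, and this root is holomorphic in $\xi$. The root vanishes at $\xi=0$, so it extends $\mu_{\varepsilon,f}$. Uniformly on the complex ball,
$$
\mu_{\varepsilon,f}(\xi)=\sum_j\xi_j^2+\varepsilon^2\Big(-\frac1{12}\sum_j\xi_j^4+\sum_\alpha K_\alpha\hat c_\alpha(\xi)\hat c_\alpha(-\xi)\Big)+O(\varepsilon^3).
$$
Cauchy's estimates and Lemma 5.2 give the claim. ∎

The next lemma shows that the term (5.12) can be produced, in the limit, by a mesh.

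**Lemma 5.4.** *Fix a sufficiently small $\varepsilon$ as above. For all small $w>0$ and all $f\in\mathcal B$, there is a $\mathbb Z^3$-periodic tetrahedral mesh $\mathcal T(w,f)$ such that $J\mu_{\mathcal T(w,f)}$ is continuous in $f$ and*
$$
J\mu_{\mathcal T(w,f)}\to J\mu_{\varepsilon,f}\qquad\text{as }w\to0,\text{ uniformly in }f .
$$

*Proof.* We modify the Kuhn mesh along all the surfaces $\Sigma_\alpha$, periodically. Since they are disjoint, we describe one modification and omit $\alpha$.

*Step 1: a closed path.* In the coordinates $(x_1+x_2,x_3)$, the surface is a plane with a square grid. Its periods are $(2,0)$ and $(0,1)$, and the support of $c$ lies in $(0,2)\times(0,1)$. For small $\varepsilon$, this rectangle contains a simple closed grid path $y_0,\dots,y_{N-1},y_N=y_0$ through all points of the support.

Set $E_j=y_{j+1}-y_j$ and $b_j=-\sum_{i\le j}c(y_i)$ for $0\le j<N$. Summation by parts gives
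$$
\sum_jb_j\big(u(y_{j+1})-u(y_j)\big)=c[u],\qquad\text{and hence}\qquad\sum_jb_jE_j=0 .\tag{5.13}
$$
Multiplying $c$ by a constant and dividing $K$ by its square leaves (5.12) unchanged. We may therefore assume that the $b_j$ are as small as we wish.

Let $t\ge0$, and let $\zeta_j$ be vectors with $\sum_j\zeta_j=0$, to be chosen below. Define
$$
\nu_0=\nu_*,\qquad\nu_{j+1}=\nu_j+b_jE_j+t\zeta_j .\tag{5.14}
$$
By (5.13), $\nu_N=\nu_0$. Put $\nu(y_j)=\nu_j$ on the path and its periodic copies, and $\nu(y)=\nu_*$ at the other nodes of the surface. A bar will denote the value at $t=0$. The vectors $\bar\nu(y)$ are close to $\nu_*$, so they cross every face of the surface in the same direction as $\nu_*$.

*Step 2: the mesh.* Give every node $y$ of the surface a copy $y'=y+w\nu(y)$. In the Kuhn tetrahedra on the side to which $\nu_*$ points, replace $y$ by $y'$.

Order the vertices of each triangle of the surface by increasing coordinate sum outside the path and its copies, and by decreasing sum inside them. Over a triangle with ordered vertices $x,y,z$, fill the gap with the three *layer tetrahedra*
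$$
[x,y,z,z'],\qquad[x,y,y',z'],\qquad[x,x',y',z'] .
$$
Over an edge on which $x$ precedes $y$, they divide the quadrilateral $xyy'x'$ along the diagonal $xy'$. Neighboring prisms therefore match, except over the edges of the path, where they use opposite diagonals. There we insert the tetrahedra
$$
T_j=[y_j,y_{j+1},y_j',y_{j+1}'] ,
$$
whose four faces are exactly the unmatched ones. Combinatorially, we have thickened surfaces to layers and discs to balls. The result is thus an oriented triangulation of a three-dimensional torus.

We now check the signed volumes. The Kuhn tetrahedra move by $O(w)$ and stay positive. Each layer tetrahedron has exactly one short edge $yy'$. If it lies over the triangle $\Phi$, whose unit normal $n_\Phi$ points to the side of $\nu_*$, its volume is
$$
w\big(\tfrac13|\Phi|\,\bar\nu(y)\cdot n_\Phi+O(w+t)\big)>0 .
$$
By (5.14), the signed volume of $T_j$ is
$$
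\tfrac16\sigma_jw^2\det(E_j,\nu_j,\nu_{j+1})=\tfrac16\sigma_jw^2t\det(E_j,\nu_j,\zeta_j),
$$
where the sign $\sigma_j=\pm1$ depends only on the combinatorics.

Choose the $\zeta_j$ so that $\sigma_j\det(E_j,\bar\nu_j,\zeta_j)=1$. This determines $\zeta_j$ only modulo the plane spanned by $E_j$ and $\bar\nu_j$. The path has edges both parallel and perpendicular to the $x_3$-axis, so two of these planes differ and together span $\mathbb R^3$. We can thus also arrange $\sum_j\zeta_j=0$.

Set $t=\vartheta w^2$, with $\vartheta$ in a compact subset of $(0,\infty)$. For small $w$, all tetrahedra are positively oriented. The piecewise affine map from the abstract triangulation to $\mathbb R^3/\mathbb Z^3$ is then open, and it has degree one. Generic points have exactly one preimage, so by openness the map is injective (compare [11, Section 4.5]). We have obtained a conforming mesh.

*Step 3: the limit of the energy.* As unknowns, take the values $u(y)$ at the original nodes and the quotients
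$$
D(y)=\frac{u(y')-u(y)}w=D^\circ(y)+w^{-1/2}F(y).
$$
Here $D^\circ$ is supported on the path and has zero sum there, and $F$ is constant on the path. Both are extended $\xi$-periodically. This is an invertible linear change of variables. Keep $(u,D^\circ,F)$ fixed and let $w\to0$.

Since $u(y')-u(y)=O(\sqrt w)$, the energy on the Kuhn tetrahedra tends to the Kuhn energy of $u$. The lumped mass form tends to $\varepsilon^3\sum_y|u(y)|^2$.

On a layer tetrahedron with short edge $yy'$, the gradient $g$ satisfies $g\cdot\nu(y)=D(y)$, and its components along the long edges are bounded. Hence
$$
\sqrt w\,g\to\frac{F(y)\,n_\Phi}{\bar\nu(y)\cdot n_\Phi},
$$
and the energy tends to a positive multiple of $|F(y)|^2$. Every node of the surface occurs in such a term.

On $T_j$, the gradient satisfies
$$
g\cdot E_j=u(y_{j+1})-u(y_j),\qquad g\cdot\nu_j=D(y_j),\qquad g\cdot\nu_{j+1}=D(y_{j+1}).
$$
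By (5.14),
$$
t\,g\cdot\zeta_j=Z_j:=D^\circ(y_{j+1})-D^\circ(y_j)-b_j\big(u(y_{j+1})-u(y_j)\big).
$$
As $tD\to0$, we get $tg\to\sigma_jZ_j\,E_j\times\bar\nu_j$. The energy on $T_j$ therefore tends to
$$
\frac{|E_j\times\bar\nu_j|^2}{6\vartheta}\,|Z_j|^2 .
$$

In the limit, the variables $(D^\circ,F)$ carry no mass, and their energy block is positive definite and independent of $\xi$. We eliminate them by minimization, which gives $F=0$. By (5.13), as $D^\circ$ varies, $(Z_j)$ ranges over all vectors with sum $-c[u]$. The minimal energy on the $T_j$ is thus
$$
\frac{|c[u]|^2}{6\vartheta\sum_j|E_j\times\bar\nu_j|^{-2}} .
$$
For each surface, choose $\vartheta=\vartheta_\alpha(f)$ so that this equals $\varepsilon^2K_\alpha(f)|c_\alpha[u]|^2$. This defines $\mathcal T(w,f)$. Its nodes depend continuously on $f$, and hence so does $J\mu_{\mathcal T(w,f)}$.

*Step 4: the limit of the Taylor coefficients.* In the new variables, the stiffness and mass matrices $A_w(\xi)$ and $M_w$ have fixed size. Their entries are trigonometric polynomials in $\xi$ of bounded degree. By Step 3, the coefficients converge uniformly in $f$.

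By the Schur complement formula, $\det(A_w(\xi)-\mu M_w)$ converges to a nonzero multiple of the characteristic polynomial of the modified Kuhn problem. The multiple depends only on $f$, and continuously so. The convergence is locally uniform on $\mathbb C^3\times\mathbb C$ and uniform in $f$.

The limit has a simple root $\mu=0$ at $\xi=0$. By the argument principle and the compactness of $\mathcal B$, the nearby root converges to $\mu_{\varepsilon,f}$ uniformly on a fixed complex neighborhood of $0$, and uniformly in $f$. For $w>0$ this root is $\mu_{\mathcal T(w,f)}$, because $\mu_{\mathcal T(w,f)}(0)=0$. Cauchy's estimates complete the proof. ∎

*Proof of Theorem 3.4.* Part 1 is Proposition 4.1 with $a=a_*$.

For part 2, first choose $\varepsilon$ by Lemma 5.3, and then $w$ by Lemma 5.4, so that the continuous map
$$
f\mapsto f-\varepsilon^{-2}J\mu_{\mathcal T(w,f)}
$$
sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $f$. Then $J\mu_{\mathcal T(w,f)}=0$, so $\mathcal T(w,f)$ has order $p$. ∎

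### 5.4 The covariance estimate

*Proof of Theorem 3.5.* After a translation, $0$ is a node of $\mathcal T$. Let $Y^*$ be a half-open period parallelepiped of $\Gamma^*$ centered at $0$, and set $\mathcal K=\Gamma^*\cap h^{-1}Y^*$.

The operator $L_h$ commutes with translations by $h\Gamma$, so it splits into blocks indexed by $k\in\mathcal K$. The block $k$ has eigenvalues $\kappa^2+h^{-2}\mu$, where $\mu$ runs over the eigenvalues of $M^{-1}A(hk)$.

Fix a small $\delta>0$. By compactness, all eigenvalues of $M^{-1}A(\xi)$ with $\xi\in Y^*$ are bounded below by a positive constant, except for $\mu_{\mathcal T}(\xi)$ with $|\xi|\le\delta$. So the eigenvalues of $L_h$ are
$$
\kappa^2+h^{-2}\mu_{\mathcal T}(hk)=\lambda_k\big(1+O(|hk|^p)\big),\qquad|hk|\le\delta,
$$
together with eigenvalues $\gtrsim h^{-2}$. This proves the first assertion.

For $|\xi|\le\delta$, let $g(\xi)$ be the modulus, at the node $0$, of the $M$-normalized eigenvector for $\mu_{\mathcal T}(\xi)$. The function $g$ is analytic and even, and $g(0)=1$. The spectral expansion of the covariance gives
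$$
\mathbb E\,u_h(h\gamma)u_h(h\gamma')=\sum_{k\in\mathcal K}f_ke^{ihk\cdot(\gamma-\gamma')},\qquad\gamma,\gamma'\in\Gamma,
$$
where
$$
f_k=\begin{cases}g(hk)^2\lambda_k^{-s}\big(1+O(|hk|^p)\big)+O(h^{2s}),&|hk|\le\delta,\\O(h^{2s}),&|hk|>\delta .\end{cases}\tag{5.15}
$$

Let $\gamma_1,\dots,\gamma_d$ be a basis of $\Gamma$. Let $S$ be the centered tensor-product B-spline with Fourier transform
$$
\widehat S(\xi)=\prod_j\Big(\frac{\sin(\xi\cdot\gamma_j/2)}{\xi\cdot\gamma_j/2}\Big)^p .
$$
Choose finitely many real coefficients $t_\gamma=t_{-\gamma}$ with
$$
\sum_\gamma t_\gamma e^{-i\xi\cdot\gamma}=\frac1{g(\xi)\widehat S(\xi)}+O(|\xi|^p),
$$
and put $\Psi=\sum_\gamma t_\gamma S(\cdot-\gamma)$. Then
$$
g(\xi)\widehat\Psi(\xi)=1+O(|\xi|^p)\quad(|\xi|\le\delta),\qquad\sum_{m\in\Gamma^*\setminus\{0\}}|\widehat\Psi(\xi+m)|^2\lesssim|\xi|^{2p}\quad(\xi\in Y^*).\tag{5.16}
$$

Set $\psi_{h\gamma}=\Psi(\cdot/h-\gamma)$, and $\psi_y=0$ at all other nodes. The translates of $S$ reproduce affine functions, and $\sum t_\gamma=1$ and $\sum t_\gamma\gamma=0$. So this is a local reconstruction, and it does not depend on $\kappa$ or $\beta$.

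By Poisson summation, $R_h$ maps the values $e^{ihk\cdot\gamma}$ to
$$
\Psi_k=\sum_{m\in\Gamma^*}\widehat\Psi(hk+m)\,e_{k+m/h}.
$$
Hence $\varrho^\beta_{h,R}=\sum_{k\in\mathcal K}f_k\,\Psi_k\otimes\overline{\Psi_k}$. By (5.15) and (5.16),
$$
\|f_k\,\Psi_k\otimes\overline{\Psi_k}-\lambda_k^{-s}e_k\otimes\overline{e_k}\|\lesssim|hk|^p\lambda_k^{-s}+h^{2s},\qquad k\in\mathcal K .
$$
These differences are mutually orthogonal. There are $h^{-d}$ of them, and $\sum_{k\notin\mathcal K}\lambda_k^{-2s}\lesssim h^{2\eta}$. Therefore
$$
\|\varrho^\beta-\varrho^\beta_{h,R}\|^2\lesssim h^{2p}\sum_{k\in\mathcal K}(1+|k|)^{2p-2\eta-d}+h^{2\eta}.
$$
The sum is $O(h^{2\eta-2p})$ if $\eta<p$, $O(\log(1/h))$ if $\eta=p$, and $O(1)$ if $\eta>p$. ∎

## 6 Discussion

On flat tori, the order in [4] cannot be raised for the Galerkin and partially lumped matrices by any quasi-uniform mesh or local reconstruction. For the fully lumped matrix it can be raised to four in the plane, and to the limit (2.1) in space. The difference between partial and full lumping observed in [4] can thus affect the order as well as the constant.

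Formula (5.6) shows why. The Galerkin error $\|\nabla W\|^2$ is positive, and a local reconstruction cannot remove it. Only the lumping of the term $\kappa^2\mathbf C$ adds a negative term to $Q$ that can cancel it.

Our results are restricted to flat tori and a constant-coefficient operator. We do not treat boundaries, curved surfaces or variable $\kappa$. The planar mesh is explicit. The tetrahedral meshes come from a fixed point argument and contain very flat elements. For each $p$ their shapes are independent of $h$, but we give no bound on the constants, so Corollary 4.3 is an existence result and we do not propose it as a practical method. Whether some planar mesh has order six or higher remains open.
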